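# The exact limits of short sketches for similarity among uniquely labeled trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

A constant number of min-hashes estimates the similarity of two sets to any fixed accuracy. We ask how much of this survives when the elements are arranged in a hierarchy. We study the weighted, uniquely leaf-labeled trees of uniform height $h$ introduced by Gollapudi and Panigrahy, under their recursive Earth Mover's Distance, and we allow arbitrary sketches with shared randomness. Let $\varphi_h$ be the polygon through the points $(1/k,1/k^h)$, $k=1,2,\ldots$. For fixed $h\ge2$ and $0\le b<a<1$, constant-size sketches can tell similarity at least $a$ from similarity at most $b$ if and only if $b<\varphi_h(a)$. Otherwise $\Omega(n^{1/(2h-2)})$ bits are needed, where $n$ is the number of labels. For every $a$, this bound is tight up to a factor $\log n$ when $b$ is on or slightly above the polygon. For the distance, the critical approximation factor is $2-2^{1-h}$. At any given distance scale, $\mathrm{poly}(h/\epsilon)$ bits achieve this factor plus $\epsilon$, while for fixed $h\ge 2$ the factor itself requires polynomially many bits.

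## 1 Introduction

Books, directory structures and nested records all group their contents at several levels. The names and the order of the groups are often arbitrary, so two such objects are best compared by superimposing them in the way that makes the most contents agree. Gollapudi and Panigrahy [10] formalized this as an Earth Mover's Distance applied recursively to leaf-labeled trees. They showed that propagating two min-hashes per level separates very similar trees from very dissimilar ones.

Sketches of sets do much more. By taking more min-hashes, one separates any two fixed similarity values, however close they are. It is natural to ask whether a longer or cleverer sketch does the same for trees and, if it does not, which pairs of values can be separated. In this study we answer this question for every height.

### 1.1 Related Work

Min-hashing is due to Broder et al. [2]. The weighted form that we use is the rounding procedure of Kleinberg and Tardos [13], whose role in sketching was identified by Charikar [4]. For trees of height $h$ and similarity $s$, the hash of [10] is shown there to collide with probability at least $s^{2^{h-1}}/2^{2^h-1}$ and, for small $s$, at most $O_h(s\log(1/s)\log^{2^{h-1}-2}(n/s))$. Recursive min-hashing has since been surveyed [17] and applied to merge trees [14], and a similar recursive distance is used in stochastic optimization [15]. We know of no earlier sketching lower bound for the measure of [10]. Algorithms for the Earth Mover's Distance in high dimensions [1, 5, 12] handle arbitrary point sets, with approximation factors that grow with the input.

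Our lower bound starts from the Boolean hidden matching problem [9, 16]. Esfandiari et al. [7] used this problem to rule out factors below $3/2$ for matching size in small-space streaming (see also [3]), and our simplest instance of height two is in the same spirit. Chou et al. [6] proved a sketching dichotomy for gap versions of constraint satisfaction problems. From them we borrow the idea of connecting two instances by small steps, each hidden by a Boolean problem. Our algorithms use dual feasible functions, a tool from bin packing [8].

### 1.2 Contributions of this study

Let $\varphi_h:(0,1]\to(0,1]$ equal $1/k^h$ at $1/k$ for every positive integer $k$, and be affine between consecutive such points. We prove the following for uniquely labeled trees of uniform height $h\ge2$ on $n$ labels. In the first three items, $h$ and $0\le b<a<1$ are fixed.

1. If $b<\varphi_h(a)$, sketches of constant size separate similarity at least $a$ from similarity at most $b$ (Theorem 2).
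2. If $b\ge\varphi_h(a)$, every sketch needs $\Omega(n^{1/(2h-2)})$ bits, even if one of the trees is known in full (Theorem 4).
3. The exponent is exact along the whole polygon. For every $a$ there is a $\gamma>0$ such that $O(n^{1/(2h-2)}\log n)$ bits suffice for $b\le\varphi_h(a)+\gamma$ (Theorem 5).
4. Let $\kappa_h=2-2^{1-h}$, the slope of the last edge of the polygon. For every $\delta$, sketches of $\mathrm{poly}(h/\epsilon)$ bits separate distance at most $\delta$ from distance at least $(\kappa_h+\epsilon)\delta$ (Theorem 3). For fixed $h$ and $\delta\le1/2$, item 2 shows that $\epsilon$ cannot be removed.

The critical factors at heights $2,3,4,\ldots$ are thus $3/2,7/4,15/8,\ldots$.

## 2 Models and Definitions

A tree of height zero is a label from $[n]$. A tree of height $j\ge1$ is an unordered collection of trees of height $j-1$, its *children*, which have disjoint label sets and positive weights summing to 1. We write $t_+=\max(t,0)$.

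**Definition 1.** A *sketch* of size $S$ maps each tree to $S$ bits, using a random string shared by all trees. A decoder sees two sketches and the random string. It solves a promise problem if it is correct with probability at least $2/3$ on every pair satisfying the promise.

**Definition 2.** Fix a shared sequence of independent uniform points of $[n]\times[0,1]^j$. The *min-hash* of a subset of positive volume is the first point of the sequence that lies in it.

We use one outside result. In the problem $\mathrm{BHM}_N$, where $4$ divides $N$, Alice has $x\in\{0,1\}^N$. Bob has a perfect matching $M$ of $[N]$ and a bit $w_{ii'}$ for each edge $\{i,i'\}\in M$. They are promised that $x_i\oplus x_{i'}\oplus w_{ii'}$ is the same bit $z$ for all edges, and Bob must output $z$.

**Theorem 1** ([16], building on [9]). *Every bounded-error public-coin protocol for $\mathrm{BHM}_N$ with a single message from Alice to Bob uses $\Omega(\sqrt N)$ bits.*

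## 3 Similarity measures for trees

Let $u,v$ be trees of the same positive height. A *child pair* $e$ consists of a child of $u$, of weight $\alpha_e$, and a child of $v$, of weight $\beta_e$. Put $\theta_e=\min(\alpha_e,\beta_e)$ and $\Theta_e=\max(\alpha_e,\beta_e)$. The *row* of $e$ consists of the pairs with the same child of $u$, and its *column* of those with the same child of $v$.

A *flow* is a vector $f\ge0$ whose sums over the row and the column of each $e$ are at most $\alpha_e$ and $\beta_e$. If $F$ is a function of two trees, $F_e$ denotes its value on the pair $e$.

**Definition 3** (similarity [10]). Two labels have similarity $s=1$ if they are equal and $s=0$ otherwise. At positive height,
$$s(u,v)=\max_{\text{flows }f}\sum_e f_es_e .$$
The distance is $d=1-s$. The problem $\mathrm{Gap}_h(a,b)$ is to distinguish $s\ge a$ from $s\le b$ on trees of height $h$.

We always write $\pi$ for an optimal flow. Since similarities are nonnegative, we may take all its constraints to be tight. Then $\pi$ is a probability distribution, and $\pi_e\le\theta_e$.

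We also need a cruder measure. If the path from the root of $u$ to the leaf $x$ has weights $w_1,\ldots,w_j$, give $x$ the box $\{x\}\times\prod_i[0,w_i]$. The union $\Omega_u$ of these boxes has volume 1. The *min-hash of $u$* is that of $\Omega_u$. Through its label, it selects a leaf of $u$ and all the ancestors of that leaf.

**Definition 4** (overlap). Let $W(x)$ be the volume of the part of $\Omega_u\cap\Omega_v$ with label $x$. The *overlap* is $q(u,v)=\sum_xW(x)$.

Let $\zeta(t)=(2-2t)/(2-t)$. On $[0,1]$ this function is its own inverse, is 2-Lipschitz, and is at most $2(1-t)$.

**Lemma 1.**

1. *We have $q=\sum_e\theta_eq_e$ and $s\le q$. At height one, $s=q$.*
2. *The numbers $q_e$ sum to at most 1 on each row and each column.*
3. *The min-hashes of $u$ and $v$ differ with probability $\zeta(q)$. They agree and select $x$ with probability $W(x)/(2-q)$. They agree and select the two children in $e$ with probability $\theta_eq_e/(2-q)$.*

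*Proof.* The part of $\Omega_u\cap\Omega_v$ with labels in both children of $e$ has volume $\theta_eq_e$. This gives the recursion, and $s\le q$ follows by induction from $\pi_e\le\theta_e$. At height one, sending $\theta_e$ between equal labels is a flow. Part 2 holds because siblings have disjoint sets $\Omega$, and each such set has volume 1. For part 3, the first point of the sequence in $\Omega_u\cup\Omega_v$ is uniform in a set of volume $2-q$, and the min-hashes agree exactly when it lies in the intersection. □

## 4 Sketching algorithms for trees of height two

The obstacle is already visible at height two. Let $T$ have $kN$ children with $k$ leaves each, all weights being uniform. Let $T'$ have the same shape, with each child holding one label of $T$ and $k-1$ new labels. If $T'$ takes one label from every child of $T$, the similarity is $1/k$. If it takes all the labels of $N$ children, the similarity is $1/k^2$.

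In both cases exactly $kN$ child pairs overlap, and all these pairs look alike. The cases differ only in whether the pairs compete for the same children, which a few sampled pairs will not reveal.

On the other hand, Lemma 1 shows that $\theta_eq_e$ is a flow however the pairs compete. Since $q_e=s_e$ at this height,
$$s\ \ge\ \sum_e\theta_es_e^2\ \ge\ \sum_e\pi_es_e^2\ \ge\ s^2 .$$
The sum $\sum_e\theta_es_e^2$ can be estimated by sampling one pair at a time, and it matches the example when $s=1/k$. Between these values we can do better, because the number of competing pairs is an integer. We now exploit this at all heights.

## 5 Sketching algorithms for trees of larger height

### 5.1 Rounding overlaps to flows

**Definition 5.** A *gate* is a nondecreasing function $g:[0,1]\to[0,1]$ such that $\sum_it_i\le1$ implies $\sum_ig(t_i)\le1$.

These are the monotone dual feasible functions [8]. Given gates $g_1,\ldots,g_{h-1}$, define $\sigma=q$ at height one, and
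$$\sigma(u,v)=\sum_e\theta_e\,g_j(q_e)\,\sigma_e\qquad\text{at height }j+1. \tag{1}$$

**Lemma 2.** *We have $0\le\sigma\le s$. Suppose that $\ell_1,\ldots,\ell_h$ are affine functions with $\ell_1(t)\le t$ and*
$$g_j(t)\,\ell_j(t)_+\ge\ell_{j+1}(t) \tag{2}$$
*for $0\le t\le1$. Then $\sigma\ge\ell_j(s)$ at height $j$.*

*Proof.* Both claims hold at height one. By Lemma 1, $\theta_eg_j(q_e)$ is a flow, so $\sigma\le s$ by induction. Also by induction,
$$\sigma\ge\sum_e\pi_eg_j(s_e)\ell_j(s_e)_+\ge\sum_e\pi_e\ell_{j+1}(s_e)=\ell_{j+1}(s).\qquad□$$

Fix an integer $k\ge1$ and put $p=1/(k+1)$ and $r=1/k$.

**Lemma 3.** *If $\rho$ is concave and nondecreasing on $[0,1]$, with $\rho(p)=p$ and $\rho(r)=r$, then $\rho_+$ is a gate.*

*Proof.* Concavity gives $\rho(t)\le t$ outside $(p,r)$, and in particular at $t=1/m$ for every positive integer $m$. Suppose that $\sum t_i\le1$ and that exactly $m\ge1$ of the values $\rho(t_i)$ are positive. By Jensen's inequality and monotonicity, their sum is at most $m\rho(1/m)\le1$. □

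**Lemma 4.** *Let $\ell_j$ be the line through $(p,p^j)$ and $(r,r^j)$. There are Lipschitz gates $g_j$ that vanish near 0, fix $p$ and $r$, and satisfy (2), with equality only at $p$ and $r$.*

*Proof.* Write $\ell_j(t)=m_j(t-t_j)$, where $m_j>0$ and
$$t_j=p-\frac{r-p}{(r/p)^j-1}.$$
Then $0=t_1<t_2<\cdots<p$. For $t>t_j$ the ratio
$$\rho_j(t)=\frac{\ell_{j+1}(t)}{\ell_j(t)}=\frac{m_{j+1}}{m_j}\left(1-\frac{t_{j+1}-t_j}{t-t_j}\right)$$
is increasing and strictly concave, and it fixes $p$ and $r$.

Let $g_j$ be the positive part of the minimum of the tangents to $\rho_j$ at $p$ and $r$. By Lemma 3 it is a gate. The tangent at $p$ has slope greater than 1, so $g_j$ vanishes near 0. For $t>t_j$ we have $g_j(t)\ge\rho_j(t)$, with equality only at $p$ and $r$. For $t\le t_j$, the left side of (2) is zero and the right side is negative. □

### 5.2 Propagating min-hashes reaches the polygon

Say that a bounded function $F$ of two trees has *cost* $S=S(n)\ge1$ if, for each $\eta>0$, sketches of $O_\eta(S)$ bits give an estimate with $E|\hat F-F|\le\eta$ on every pair. Estimates are always truncated to the bounds on $F$. A Lipschitz function of a fixed number of functions of cost $S$ again has cost $S$.

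**Lemma 5.** *The overlap has cost 1. If $F$ has cost $S$ at height $j$, then $\sum_e\theta_eq_eF_e$ has cost $S$ at height $j+1$.*

*Proof.* Take $O(\eta^{-2})$ independent min-hashes and store a random fingerprint of each. Fingerprints of $O(\log(1/\eta))$ bits decide all the equalities correctly with probability $1-\eta$. Applying $\zeta$ to the fraction of disagreements estimates $q$.

For the second claim, attach to each min-hash an independent sketch for $F$ of the selected child. Score $\hat F_e$ if the two min-hashes agree and select $e$, and score 0 otherwise. By Lemma 1, the expected score is within $\eta$ of $\sum_e\theta_eq_eF_e/(2-q)$. The average score multiplied by $2-\hat q$ therefore has expected error $O(\eta)$. □

**Theorem 2.** *Fix $h\ge2$, $a\in(0,1)$ and $0\le b<\varphi_h(a)$. Then $\mathrm{Gap}_h(a,b)$ has sketches of size independent of $n$.*

*Proof.* Choose $k$ with $p\le a<r$, and take the gates of Lemma 4. If $s\le b$, then $\sigma\le b$. If $s\ge a$, then $\sigma\ge\ell_h(a)=\varphi_h(a)$. The function $g_j(t)/t$, extended by 0 at 0, is Lipschitz. Applying Lemma 5 inductively to $F=\sigma\, g_j(q)/q$ shows that $\sigma$ has cost 1. Markov's inequality finishes the proof. □

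### 5.3 Approximating the distance

Small distances call for relative error, and the nested sampling of Lemma 5 is exponential in $h$. We address both points by using gates that equal 1 near 1 and by sampling along a single path. For $\Lambda\ge2$, the *ramp of slope $\Lambda$* is
$$t\mapsto\min\{1,\tfrac12+\Lambda(t-\tfrac12)\}_+ .$$
It is a gate by Lemma 3 with $k=1$, and it equals 1 on $[3/4,1]$.

**Lemma 6.** *For $0<\epsilon\le1$, there are ramps of slope at most $9/\epsilon$ for which $d\le1-\sigma\le(\kappa_h+\epsilon/2)d$ at height $h$.*

*Proof.* Suppose first that $2^{h-1}<4/\epsilon$. For $k=1$, the lines of Lemma 4 are $\ell_j(t)=1-\kappa_j(1-t)$, and $\rho_j'(1/2)=2^j(\kappa_{j+1}-\kappa_j/2)=2^j$. The ramp of slope $2^j$ thus dominates $\rho_j$ on $(t_j,1]$ and satisfies (2). Lemma 2 gives $1-\sigma\le\kappa_hd$.

Otherwise, use slope $1+8/\epsilon$ and the line $\ell_j(t)=1-(2+\epsilon/4)(1-t)$ at every level. The ramp reaches 1 at $(4+\epsilon)/(8+\epsilon)$, which is the zero of the line, so (2) holds. In this case $2+\epsilon/4\le\kappa_h+\epsilon/2$. □

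Fix these ramps, and put $\eta=\epsilon/(400h)$ and $m=\lceil(45/(\epsilon\eta))^2\rceil$.

**Algorithm 1** Record$(T)$

1. Compute a min-hash of $T$, and let $x$ be the selected leaf.
2. For $j=1,\ldots,h-1$, compute $m$ further independent min-hashes of the ancestor of $x$ at height $j$.
3. Return all $1+(h-1)m$ min-hashes.

Compare the records of two trees position by position. Let $Y_0$ indicate that the first entries differ, and let $\hat z_j$ be the fraction of differing entries at level $j$. Put $G_j=g_j\circ\zeta$ and
$$Y=1-(1-Y_0)\prod_{j=1}^{h-1}G_j(\hat z_j).$$
Both $Y$ and $Y_0$ depend only on which positions differ, and both vanish if none do.

**Lemma 7.** *The records differ with probability at most $4mhd$. Moreover, $|EY-\mu|\le\epsilon d/100$, where $\mu=1-\sigma/(2-q)$.*

*Proof.* For a common leaf $x$, let $q_j(x)$ be the overlap of its two ancestors at height $j$, and put $z_j(x)=\zeta(q_j(x))$. Unrolling (1) gives $\sigma=\sum_xW(x)\prod_jG_j(z_j(x))$.

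Let $Q=\sum_xW(x)q_j(x)$. For trees of height $j$ we have $Q=q^2\ge s^2$. At greater heights, induction gives $Q=\sum_e\theta_eQ_e\ge\sum_e\pi_es_e^2\ge s^2$. Hence
$$\sum_xW(x)z_j(x)\le2(1-s^2)\le4d. \tag{3}$$
The first entries differ with probability $\zeta(q)\le2d$. By Lemma 1 and (3), the records differ with probability at most $2d+4m(h-1)d\le4mhd$.

Now suppose that the first entries agree and select $x$. Then $m\hat z_j$ is binomial with parameters $m$ and $z=z_j(x)$. We claim that $E|G_j(\hat z_j)-G_j(z)|\le\eta z$.

The function $G_j$ equals 1 on $[0,2/5]$. So if $z\le1/5$, Chebyshev's inequality bounds the expectation by $25z/m\le\eta z$. Also, $G_j$ is $(18/\epsilon)$-Lipschitz. So if $z>1/5$, the expectation is at most $9/(\epsilon\sqrt m)\le\eta z$. This proves the claim.

Since all factors lie in $[0,1]$, their errors add. Summing with (3) gives $|EY-\mu|\le4h\eta d=\epsilon d/100$. □

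**Theorem 3.** *For all $h\ge2$ and $\epsilon,\delta\in(0,1]$, sketches of $\mathrm{poly}(h/\epsilon)$ bits distinguish $d\le\delta$ from $d\ge(\kappa_h+\epsilon)\delta$ on trees of height $h$. The size bound is independent of $n$ and $\delta$.*

*Proof.* Take $\nu=\lceil C/(\epsilon^2\delta)\rceil$ independent records, for a large absolute constant $C$. Suppose first that the decoder knows the averages $\bar Y$ and $\bar Y_0$. With $\mu_0=EY_0=\zeta(q)$ we have
$$1-\sigma=\frac{2\mu-\mu_0}{2-\mu_0}.$$
This expression is 2-Lipschitz in each variable on $[0,1]^2$. Let $\hat D$ be its value at $(\bar Y,\bar Y_0)$.

Since $\mu\le(1-q)+(1-\sigma)\le3.5d$, both $Y$ and $Y_0$ have mean at most $4d$, and hence variance at most $4d$. Put $R=\max(d,\delta)$. By Chebyshev's inequality, with probability at least $0.98$ both averages are within $\epsilon R/100$ of their means. Lemma 7 then gives $|\hat D-(1-\sigma)|\le\epsilon R/16$. By Lemma 6, $\hat D\le(\kappa_h+9\epsilon/16)\delta$ in the near case, and $\hat D\ge(\kappa_h+13\epsilon/16)\delta$ in the far case. So $\hat D$ decides the problem.

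We compress the records by the bucketing method used for Hamming distance [18, 11]. Let $J=\lceil400mh\delta\nu\rceil=O(mh/\epsilon^2)$. In the near case, at most $J$ records differ with probability at least $0.99$. Assign the record indices at random to $100(J+1)^2$ buckets, and give each triple (record index, position, value) an independent random fingerprint. For each bucket and position, store the XOR of the fingerprints that fall there.

With fingerprints of $O(\log J)$ bits, the following two events hold together with probability at least $0.98$:

- The first $J+1$ differing records, or all of them if there are fewer, lie in distinct buckets.
- Every cell containing a differing entry has different XORs in the two sketches.

If more than $J$ records differ, the decoder then sees more than $J$ differing buckets and answers "far". Otherwise it reads off the differing positions of every differing record, which determine $\bar Y$ and $\bar Y_0$. The size is $O(J^2mh\log J)$. □

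## 6 Short sketches do not work beyond the polygon

We now repeat the example of Section 4 at every level, so that each level loses another factor $k$. To make the example recursive, we keep track of $k$ trees that together cover a given one.

Fix $k\ge1$ and a multiple $N$ of 4. A *$k$-cover* $\mathcal C=(A;B_0,\ldots,B_{k-1})$ consists of trees of one height with uniform weights, such that the *pieces* $B_c$ have disjoint label sets and every label of $A$ occurs in a piece. Two covers, or two pairs of trees, are *isomorphic* if they differ by a bijection of labels. The base cover $\mathcal C_1$ has height one and labels $\mathbb Z_k^2$. Its piece $B_c$ has the leaves $(c,\cdot)$, and its tree $A$ has the leaves $(\cdot,0)$.

A *table* is a map $L:\mathbb Z_k^2\to\mathbb Z_k$ in which every column $L(\cdot,c)$ is a permutation. Given a table and a cover, we build a cover $L*\mathcal C$ one level higher. Take $Nk$ label-disjoint copies of $\mathcal C$, indexed by $(i,y)\in[N]\times\mathbb Z_k$. The copies of $A$ become the children of the new tree $A$. Piece $c$ of copy $(i,y)$, written $B_c^{i,y}$, becomes a child of the new piece with index $L(y,c)$. Every new root has $Nk$ children.

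**Lemma 8.** *In the cover $L_{h-1}*\cdots*L_1*\mathcal C_1$, every piece has similarity $1/k$ to $A$ if all tables are $L^+(y,c)=y+c$. Every piece has similarity $1/k^h$ to $A$ if all tables are $L^-(y,c)=y$.*

*Proof.* The similarity in $\mathcal C_1$ is $1/k$. Under $L^+$, each new piece receives exactly one piece of every copy. The child pairs sharing labels form a perfect matching, so the similarity is unchanged.

Under $L^-$, a new piece receives all the pieces of $N$ copies and nothing else. The corresponding children of $A$ have total weight $1/k$, and all of this weight can be sent to their own pieces. So the similarity is divided by $k$. □

**Lemma 9.** *Fix a cover $\mathcal C$, and let the tables $L$ and $L'$ differ by an exchange of two entries in one column. Given an instance of $\mathrm{BHM}_N$, and without communicating, Alice can build the pieces and Bob can build the tree $A$ of a cover that is isomorphic to $L*\mathcal C$ if $z=0$ and to $L'*\mathcal C$ if $z=1$.*

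*Proof.* Let $c^*$ be the column, and let $\xi$ be the transposition of the two rows. Alice makes $B_c^{i,y}$ a child of the new piece with index $L(\xi^{x_i}y,c)$.

For each $(i,y)$, let $i'$ be the partner of $i$ in $M$, and put $w=w_{ii'}$. Bob groups the pieces $B_c^{i,y}$, $c\ne c^*$, with the piece $B_{c^*}^{i',\xi^wy}$. Every piece lies in exactly one group. A group contains one copy of each $B_c$, so its labels carry a copy of $\mathcal C$. Bob makes the resulting copies of $A$ the children of his root.

Put $\tilde y=\xi^{x_i}y$. For $c\ne c^*$, Alice has sent piece $c$ of the group $(i,y)$ to $L(\tilde y,c)$. She has sent piece $c^*$ to
$$L(\xi^{x_{i'}+w}y,c^*)=L(\xi^z\tilde y,c^*).$$
These destinations form row $\tilde y$ of $L$ if $z=0$, and row $\tilde y$ of $L'$ if $z=1$. Indexing the groups by $(i,\tilde y)$ gives the isomorphism. □

**Theorem 4.** *Fix $h\ge2$, $a\in(0,1)$ and $\varphi_h(a)\le b<a$. Every sketch for $\mathrm{Gap}_h(a,b)$ has size $\Omega(n^{1/(2h-2)})$, even if the decoder knows one tree in full. In particular, for fixed $\delta\in(0,1/2]$, this bound holds for distinguishing $d\le\delta$ from $d\ge\kappa_h\delta$.*

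*Proof.* At most $(k-1)^2$ exchanges within columns turn $L^+$ into $L^-$. Perform them at each of the $h-1$ levels in turn, and keep the pair $(A,B_0)$ from every cover obtained. By Lemma 8, this is a chain of constant length from a pair of similarity $1/k$ to a pair of similarity $1/k^h$.

For any two consecutive pairs in the chain, the players can turn an instance of $\mathrm{BHM}_N$ into a pair isomorphic to the first if $z=0$ and to the second if $z=1$. They use Lemma 9 at the level that changes. Each player builds the higher levels alone, since a new tree $A$ depends only on the old tree $A$, and new pieces depend only on old pieces.

Write $a=\lambda/(k+1)+(1-\lambda)/k$ with $0<\lambda\le1$. Take the chains for $k+1$ and for $k$ on disjoint labels. Join a pair from each chain by merging corresponding roots and scaling the weights of their children by $\lambda$ and $1-\lambda$, dropping children of weight zero. The similarity of the joined pair is the same convex combination of the two similarities.

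Advancing one chain at a time gives a chain of constant length from similarity $a$ to similarity $\varphi_h(a)$, in which consecutive pairs can still be built from $\mathrm{BHM}_N$. It uses at most $2(k+1)^{h+1}N^{h-1}$ labels, so we can take $N=\Omega(n^{1/(h-1)})$.

Suppose that $S$ bits about Alice's tree let Bob solve $\mathrm{Gap}_h(a,b)$. Apply a shared uniformly random permutation of $[n]$ to the labels first. The acceptance probability now depends only on the isomorphism class of the pair. It is at least $2/3$ at one end of the chain and at most $1/3$ at the other, so it changes by $\Omega(1)$ at some step. A constant number of independent repetitions at that step solves $\mathrm{BHM}_N$ with $O(S)$ bits. Theorem 1 gives $S=\Omega(\sqrt N)$.

The last claim follows because $\varphi_h(1-\delta)=1-\kappa_h\delta$ for $\delta\le1/2$. □

## 7 Sketching algorithms that cross the polygon

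We finally show that the exponent in Theorem 4 is the right one. A typical path in a tree passes through a child of weight $\Omega(n^{-1/(h-1)})$ above the leaf level. At that level, the birthday paradox lets $O(n^{1/(2h-2)})$ samples reveal competing pairs. Where competition is weak, we can send more flow than the gate allows.

Fix $h\ge2$ and $a\in(0,1)$. Choose $k$ with $p\le a<r$, and take the lines and gates of Lemma 4. Put
$$\lambda=\frac{r-a}{r-p}>0,\qquad \tau=\left(\frac{\lambda}{2n}\right)^{1/(h-1)} .$$

### 7.1 Using the spare capacity

Consider two trees of height $j+1$, where $1\le j<h$. For each child pair put
$$y_e=g_j(q_e)\sigma_e,\qquad c_e=g_j(q_e)\min(1,\sigma_e/p^j),\qquad f_e=\theta_ec_e .$$
Then $f$ is a flow. Let $R_e,C_e\in[0,1]$ be the fractions of the capacities $\alpha_e,\beta_e$ that $f$ uses on the row and the column of $e$. Let $H_e$ indicate that $\theta_e\ge\tau$. Define
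$$\Delta_e=1-R_e-C_e+\frac{f_e}{\Theta_e},\qquad V=\sum_ef_e\bigl(1+H_e(1-\sigma_e)\Delta_e\bigr)\sigma_e .$$
Let $\sigma^{(j)}$ equal $V$ at height $j+1$, and extend it to greater heights by the recursion (1).

**Lemma 10.** *We have $0\le\sigma^{(j)}\le s$. Moreover, with $X=\sum_e(\theta_e-\pi_e)y_e$,*
$$V\ge\sum_e\pi_e\left[c_e\sigma_e+H_e\frac{\pi_e}{\Theta_e}c_e^2\sigma_e(1-\sigma_e)-2(c_e-\tfrac12)_+(1-y_e)\right]-\frac{2X}{p^j}. \tag{4}$$

*Proof.* Both $R_e$ and $C_e$ are at least $f_e/\Theta_e$, so $-1\le\Delta_e\le1-\max(R_e,C_e)$. The numbers $f_e(1+H_e(1-\sigma_e)\Delta_e)$ are therefore nonnegative. They use at most a fraction $R_e(2-R_e)\le1$ of the capacity of a row, and likewise for a column, so they form a flow. Thus $0\le V\le s$, and the bound propagates upward as in Lemma 2.

Put $\omega_e=(f_e-\pi_e/2)_+$. Since $f\le\pi/2+\omega$ and $\pi$ is a flow,
$$\Delta_e\ge\frac{f_e}{\Theta_e}-\sum_{e'\in\mathrm{row}(e)}\frac{\omega_{e'}}{\alpha_e}-\sum_{e'\in\mathrm{col}(e)}\frac{\omega_{e'}}{\beta_e}.$$
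For each $e'$, the gate property gives
$$\sum_{e\in\mathrm{row}(e')}\frac{f_e(1-\sigma_e)}{\alpha_e}\le\sum_{e\in\mathrm{row}(e')}g_j(q_e)(1-\sigma_e)\le1-y_{e'},$$
and the same holds for its column. Exchanging the order of summation yields
$$V\ge\sum_ef_e\sigma_e+\sum_eH_e\frac{f_e^2}{\Theta_e}\sigma_e(1-\sigma_e)-2\sum_e\omega_e(1-y_e).$$
To obtain (4), use $f_e\ge\pi_ec_e$ and $\omega_e\le\pi_e(c_e-\frac12)_++(\theta_e-\pi_e)y_e/p^j$. The latter holds because $c_e\le y_e/p^j$. □

**Lemma 11.** *There is a $\gamma>0$, depending only on $a$ and $h$, such that every pair of height $h$ with $s\ge a$ satisfies*
$$\max\{\sigma,\sigma^{(1)},\ldots,\sigma^{(h-1)}\}\ge\varphi_h(a)+2\gamma .$$

*Proof.* Otherwise there is a sequence of pairs, with $n$ allowed to vary, along which $s\ge a$ and the maximum is at most $\varphi_h(a)+o(1)$. For bounded random variables, write $U\approx U'$ if $E|U-U'|\to0$ along this sequence.

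Let $e_h$ be the given pair. For $j=h-1,\ldots,1$, draw a child pair $e_j$ of $e_{j+1}$ according to its optimal flow, and let $P_j$ be the conditional probability of that draw. The similarities $S_j=s_{e_j}$ form a martingale as $j$ decreases. Put $D_j=\sigma_{e_j}-\ell_j(S_j)\ge0$. Since $\varphi_h(a)=\ell_h(a)\le\ell_h(S_h)\le\sigma$, we have $S_h\to a$ and $D_h\to0$.

*Part 1: the similarity stays near $p$ or near $r$.* By (1),
$$D_{j+1}=X_{e_{j+1}}+E\bigl[\,y_{e_j}-\ell_{j+1}(S_j)\mid e_{j+1}\bigr],$$
where $X\ge0$ and
$$y_{e_j}=g_j(q_{e_j})\,\sigma_{e_j}\ \ge\ g_j(S_j)\,\ell_j(S_j)_+\ \ge\ \ell_{j+1}(S_j).$$
Suppose that $D_{j+1}\approx0$. Then $X_{e_{j+1}}\approx0$, and both inequalities are asymptotically tight.

By Lemma 4 and continuity, tightness of the second inequality forces the distance from $S_j$ to $\{p,r\}$ to tend to 0 in probability. In the first inequality, each factor on the left dominates the corresponding factor on the right, and the latter factors are positive at $p$ and $r$. Hence
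$$g_j(q_{e_j})\approx g_j(S_j)\approx S_j,\qquad\sigma_{e_j}\approx\ell_j(S_j)\approx S_j^{\,j}.$$
In particular $D_j\approx0$, so these conclusions hold for all $1\le j<h$ by induction.

Since $(S_j-p)(S_j-r)\approx0$, we have $ES_j^2\to(p+r)a-pr$ for every $j<h$. Put $S=S_{h-1}$. The martingale property gives $E(S_j-S)^2=ES_j^2-ES^2\to0$. Thus all the $S_j$ with $j<h$ are asymptotically equal. Their common value is near $p$ with limiting probability $\lambda$, and otherwise near $r$. We conclude that
$$c_{e_j}\approx S,\qquad\sigma_{e_j}\approx S^j,\qquad y_{e_j}\approx S^{j+1},\qquad ES^h\to\varphi_h(a).$$

*Part 2: the gain at one level.* Since $\theta\ge\pi$ and $V\ge0$,
$$\sigma^{(j)}\ge E\Bigl[V_{e_{j+1}}\prod_{i=j+1}^{h-1}g_i(q_{e_i})\Bigr].$$
Insert (4). The function $(t-\frac12)_+(1-t^{j+1})$ vanishes at every reciprocal of a positive integer, so by Part 1 both negative terms disappear in the limit. We obtain
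$$\sigma^{(j)}\ge\varphi_h(a)+E\left[S^{h+1}(1-S^j)\,H_{e_j}\frac{P_j}{\Theta_{e_j}}\right]-o(1). \tag{5}$$

*Part 3: some level gains.* At most $n$ pairs of height-one subtrees share a label, and each is reached with probability $P_1\cdots P_{h-1}$. So the event that $S_1>0$ and all $P_j<\tau$ has probability at most $n\tau^{h-1}=\lambda/2$.

Put $\eta=\lambda p/(16h)$. By Lemma 1, a row or column contains at most $2/p$ pairs with $s_e\ge p/2$. The sum of $\Theta_e\le\alpha_e+\beta_e$ over all such child pairs is therefore at most $4/p$. So for each $j$, the event that $S_j\ge p/2$ and $P_j<\eta\Theta_{e_j}$ has probability at most $4\eta/p=\lambda/(4h)$.

Hence, with probability at least $\lambda/4-o(1)$, we have $S=p+o(1)$ and some $j$ satisfies both $P_j\ge\tau$ and $P_j\ge\eta\Theta_{e_j}$. For this $j$ we have $H_{e_j}=1$. Summing (5) gives
$$\sum_{j=1}^{h-1}\bigl(\sigma^{(j)}-\varphi_h(a)\bigr)\ge p^{h+1}(1-p)\,\eta\lambda/4-o(1),$$
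which contradicts the choice of the sequence. □

### 7.2 Estimating the spare capacity

**Lemma 12.** *Each $\sigma^{(j)}$ has cost $\tau^{-1/2}\log n$.*

*Proof.* By Lemma 5, applied as in Theorem 2, it suffices to treat $V$. Let $K(e,e)=1/\theta_e$. For $e'\ne e$, let $K(e,e')$ be $1/\alpha_e$ if the pairs share a row, $1/\beta_e$ if they share a column, and 0 otherwise. Then $K$ is symmetric, and
$$\Delta_e=1-\sum_{e'}K(e,e')f_{e'},\qquad\sum_{e'}K(e,e')\theta_{e'}q_{e'}\le2,\qquad H_eK(e,e')\le1/\tau. \tag{6}$$
Put $F_e=c_e/q_e$ (zero if $q_e=0$) and $F'_e=F_e\sigma_e(1-\sigma_e)$. These are bounded Lipschitz functions of $q_e$ and $\sigma_e$, so they have cost 1. We have
$$V=\sum_e\theta_eq_e(F_e\sigma_e+H_eF'_e)-\sum_{e,e'}\theta_eq_e\,\theta_{e'}q_{e'}\,H_eK(e,e')F'_eF_{e'}.$$

For an accuracy parameter $\eta$, take $\nu$ independent min-hashes. For each one, store:

- a fingerprint, and the index of the selected child;
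- whether that child has weight at least $\tau$ and, if so, its weight to within a factor $1\pm\eta$;
- an independent constant-size sketch of the child for $F$, $F'$ and $\sigma$.

For $\nu=O_\eta(\tau^{-1/2})$, this takes $O_\eta(\log n)$ bits per sample, with all fingerprint comparisons correct with probability $1-\eta$.

Say that a sample *hits* $e$ if the two min-hashes agree and select $e$. The first sum is estimated as in Lemma 5. For the second, give an ordered pair of distinct samples the score $H_eK(e,e')\hat F'_e\hat F_{e'}$ if they hit $e$ and $e'$, and the score 0 if either sample misses. The stored data determine this score up to a factor $1\pm O(\eta)$. By Lemma 1 and (6), its mean is within $O(\eta)$ of the second sum divided by $(2-q)^2$.

By (6), a score has second moment $O(1/\tau)$, and its conditional mean given either one of its samples is $O(1)$. Two scores sharing exactly one sample therefore have covariance $O(1)$, and scores sharing no sample are independent. The average score has variance
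$$O\bigl(1/(\tau\nu^2)+1/\nu\bigr),$$
which is at most $\eta^2$ for a suitable $\nu=O_\eta(\tau^{-1/2})$. Multiply the average by $(2-\hat q)^2$, subtract it from the estimate of the first sum, and truncate to $[0,1]$. The result estimates $V$ with expected error $O(\eta)$. □

**Theorem 5.** *For every fixed $h\ge2$ and $a\in(0,1)$ there is a $\gamma>0$ such that, for $\varphi_h(a)\le b\le\varphi_h(a)+\gamma$, the smallest sketch size for $\mathrm{Gap}_h(a,b)$ is $\Omega(n^{1/(2h-2)})$ and $O(n^{1/(2h-2)}\log n)$.*

*Proof.* The lower bound is Theorem 4. The maximum in Lemma 11 is at least $\varphi_h(a)+2\gamma$ when $s\ge a$. By Lemmas 2 and 10, it is at most $\varphi_h(a)+\gamma$ when $s\le b$. By Lemma 12, it can be estimated to within $\gamma/3$, with probability $2/3$, from $O(\tau^{-1/2}\log n)=O(n^{1/(2h-2)}\log n)$ bits. □

## 8 Conclusions

For uniquely labeled trees of fixed height $h\ge2$, min-hashes separate every pair of similarity values that any constant-size sketch can separate. The boundary is the polygon through the points $(1/k,1/k^h)$, and on it the required size jumps from a constant to $n^{1/(2h-2)}$, up to a logarithmic factor. We have not determined how the size grows as $b$ moves further from $\varphi_h(a)$ toward $a$. Our algorithms rely on unique labels through Lemma 1, and the boundary for trees with repeated labels also remains open.
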